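\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Serially correlated cycles and the limits of estimating the multivariate Hodrick-Prescott filter by aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The META method of Poloni \& Sbrana estimates the $d$-variate Hodrick-Prescott filter from $d(d+1)/2$ univariate likelihood fits. It is consistent when the cycles are white noise. We study it on linear mixtures of independent Gaussian series, each a smooth trend plus an ARMA cycle. The multivariate likelihood still decouples such a system, provided each component has a unique and finite best-fitting signal-noise ratio. META need not. Every series with a non-white cycle can be paired with an independent, correctly specified one so that the estimated trend covariance is indefinite with probability tending to one. Moreover, every symmetric matrix that gives positive variance to the fitted aggregates is the limit of this estimate for some independent series. We then prove a lower bound for all schemes based on such fits, adaptive ones included, when the fits carry random rounding errors of a given polynomially small size. For suitable cycles, exponentially many fits in $d$ are necessary and sufficient to recover the filter selected by the multivariate likelihood. The last two results rest on an explicit cycle for which the limiting profile likelihood does not depend on the smoothing parameter.
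\end{abstract}

\section{Introduction}
The filter of Hodrick \& Prescott (1997) is the optimal linear trend estimator for an integrated random walk observed in white noise. In applications, the component that it removes is read as a business cycle, and is therefore expected to be serially correlated. The effects of applying the univariate filter outside its model have been studied at length (see Harvey \& Jaeger (1993), Cogley \& Nason (1995), Hamilton (2018)).

Poloni \& Sbrana (2015) show that the multivariate filter splits into $d$ scalar ones after a linear change of variables. They estimate it by Moment Estimation Through Aggregation (META): the scalar model is fitted to each series and to each sum of two series, and the covariance matrices are rebuilt from these fits (see also Poloni \& Sbrana (2014, 2019)). They prove consistency and asymptotic normality for white cycles. They also observe that the estimates can be indefinite, especially in small samples and near cointegration, and they caution that their theory needs the model to hold for the whole system. We ask how far univariate fits can replace the multivariate likelihood once the cycles are not white.

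Earlier work gives only partial indications. Rebuilding covariances from univariate scale estimates goes back to Gnanadesikan \& Kettenring (1972), and is known not to preserve definiteness (Maronna \& Zamar (2002)). A\"{\i}t-Sahalia, Fan \& Xiu (2010) use this device with likelihood fits for high-frequency data, a setting in which Bibinger et al.\ (2014) quantify the efficiency gain from joint estimation. For a single series, a misspecified ARMA likelihood can have several limiting maximizers (Kabaila (1983), P\"otscher (1991)), and Krivobokova \& Kauermann (2007) study the likelihood choice of a smoothing parameter under correlated errors. We know of no earlier description of the possible limits of META under misspecification, and of no lower bound on the number of fits needed in that case.

We work with linear mixtures of independent Gaussian trend-plus-cycle series. Under a uniqueness condition, the multivariate likelihood still decouples them (Proposition~\ref{joint}). In contrast, any serial correlation in one cycle makes the META estimate indefinite in large samples, for a suitable independent second series (Theorem~\ref{white}). We then determine exactly which matrices can be limits of the estimated trend covariance of independent series. Only the trivial restrictions apply (Theorem~\ref{anything}).

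Our main result is that changing the aggregates cannot cure this at polynomial cost (Theorem~\ref{lower}). We let them be chosen adaptively, and let the fits be combined in any way, each fit being known up to a random error of order $N^{-\kappa}$, where $N$ is the sample size. For each fixed $\kappa$ there are cycles for which the required number of fits grows exponentially with $d$.

The constructions start from a cycle on which all smoothing parameters fit equally well (Proposition~\ref{flat}). We obtain it from the Markov-Krein identity (see Kerov (1998)). The lower bound hides one direction by matching finitely many moments, an idea that we take from Diakonikolas, Kane \& Stewart (2017).

Finally, we work out an example with two independent series in which the estimated correlation of the trend shocks converges to about $-1.36$.

\section{Theoretical results}
Consider the $d$-dimensional system
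\begin{equation}\label{model}
y_t=\mu_t+\epsilon_t,\qquad \Delta^2\mu_t=\xi_{t-2}.
\end{equation}
In the \emph{Hodrick-Prescott (HP) model}, $\xi_t$ and $\epsilon_t$ are independent white noises with covariances $\Sigma_\xi$ and $\Sigma_\epsilon$. Write
\[
u(\lambda)=2-2\cos\lambda,\qquad x=u^2,\qquad \av{h}=\frac1\pi\int_0^\pi h(\lambda)\,d\lambda .
\]
The trend filter has frequency response $Q(Q+xI)^{-1}$, where $Q=\Sigma_\xi\Sigma_\epsilon^{-1}$ is the signal-noise matrix.

We keep the HP model for estimation, but draw the data from a larger class. A scalar series of the form \eqref{model} is \emph{admissible} if $\xi_t$ is Gaussian white noise of variance $a>0$ and $\epsilon_t$ is an independent, centered, stationary Gaussian ARMA process with spectrum $g>0$. Spectra are normalized so that the variance is $\av g$. The second differences then have spectrum
\[
f=a+xg,
\]
which we also call admissible. The HP model is the case of constant $g$. A \emph{decoupled system} is $y_t=Ps_t$, where $P$ is invertible and the components of $s_t$ are independent and admissible, with spectra $f_1,\dots,f_d$. Its aggregate $w^\top y_t$, for $w\ne0$, is admissible with spectrum $\sum_i(P^\top w)_i^2f_i$.

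The data are $N$ second differences, stored as the rows of an $N\times d$ matrix $Z$. Likelihoods are exact Gaussian likelihoods, and they are maximized globally. Limits are taken as $N\to\infty$ with $d$ fixed, and are in probability for random quantities.

\subsection{The univariate case}
Let $T$ be the symmetric $N\times N$ Toeplitz matrix with first row $(6,-4,1,0,\dots,0)$. For $0\le\delta<\infty$ put
\[
c_N(\delta)=\det(\delta I+T)^{1/N},\qquad K_\delta=c_N(\delta)(\delta I+T)^{-1},\qquad \hat C(\delta)=\frac1NZ^\top K_\delta Z,
\]
and let $K_\infty=I$. The scalar HP model with $\delta=\sigma_\xi/\sigma_\epsilon$ gives $Zw$ a covariance of the form $\sigma_\xi I+\sigma_\epsilon T=\omega K_\delta^{-1}$. Since $\det K_\delta=1$, maximizing the likelihood means minimizing $\log\omega+w^\top\hat C(\delta)w/\omega$. Hence $\hat\delta(w)$ minimizes $w^\top\hat C(\delta)w$ over $[0,\infty]$, and $\hat\omega(w)$ is the minimum. The \emph{fit} of the aggregate $w$ is
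\begin{equation}\label{fit}
\bigl(\hat\sigma_\xi(w),\hat\sigma_\epsilon(w)\bigr)=\frac{\hat\omega}{c_N(\hat\delta)}\,(\hat\delta,1),
\end{equation}
read as $(\hat\omega,0)$ if $\hat\delta=\infty$.

The population counterparts, for $\delta\in(0,\infty]$, are
\[
c(\delta)=\exp\av{\log(\delta+x)},\qquad k_\delta=\frac{c(\delta)}{\delta+x},\qquad \psi_f(\delta)=\av{k_\delta f},
\]
with $k_\infty=1$. We call $\psi_f$ the \emph{profile} of $f$. It is the mean squared error of the one-step forecast made with signal-noise ratio $\delta$, and it is linear in $f$.

We have $c(\delta)\ge c(0)=1$ and $\av{1/x}=\infty$. So the profile of an admissible $f$ tends to infinity as $\delta\to0$. It is also analytic in $1/\delta\in[0,\infty)$, and therefore has finitely many minimizers. Each gives, as in \eqref{fit}, a \emph{pseudo-true value} $(\sigma_\xi,\sigma_\epsilon)$ with $\sigma_\xi>0$. These values are the minimizers of
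\begin{equation}\label{whittle}
\av{\log(\sigma_\xi+\sigma_\epsilon x)+\frac{f}{\sigma_\xi+\sigma_\epsilon x}} .
\end{equation}
For $f=a+bx$ the only one is $(a,b)$. By Lemma~\ref{asy}(a) in Section~\ref{proofs}, the distance from a fit to the set of pseudo-true values tends to zero.

There is exactly one spectral shape whose profile is constant.

\begin{Proposition}\label{flat}
For $0\le\lambda\le\pi$ let
\[
g_*(\lambda)=4\cos^2\frac\lambda2\,\left(\sqrt{1+\sin^2\frac\lambda2}-\sin\frac\lambda2\right)^2,\qquad f_*=xg_* .
\]
Then $\psi_{f_*}(\delta)=1$ for all $\delta\in(0,\infty]$. Every continuous spectrum with constant profile is a multiple of $f_*$.
\end{Proposition}

\begin{proof}
The function $F(\delta)=1/c(\delta)=\delta^{-1}\exp(-\av{\log(1+x/\delta)})$ is analytic on $\mathbb C\setminus[-16,0]$ and vanishes at infinity. By Jensen's formula, for every complex $v$,
\[
\av{\log|v+u|}=\log|\zeta|,\qquad\text{where }\ \zeta+\zeta^{-1}=v+2,\quad |\zeta|\ge1 .
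\]
As $\delta+x=(u+i\sqrt\delta)(u-i\sqrt\delta)$, it follows that $|F|\le1$.

Fix $\lambda_0\in(0,\pi)$. The same formula with $v=-u(\lambda_0)$ and $v=u(\lambda_0)$ gives
\[
\av{\log|x-x(\lambda_0)|}=0+\log\zeta(\lambda_0),\qquad \zeta(\lambda)=\left(\sqrt{1+\sin^2\frac\lambda2}+\sin\frac\lambda2\right)^2 .
\]
When $\delta\to-x(\lambda_0)\pm i0$, the argument of $\delta+x(\lambda)$ tends to $\pm\pi$ for $\lambda<\lambda_0$ and to $0$ for $\lambda>\lambda_0$. The boundary values of $F$ are thus $e^{\mp i\lambda_0}/\zeta(\lambda_0)$. Since $F$ is bounded, we may shrink the contour in Cauchy's formula to the cut, and obtain
\[
F(\delta)=\frac1\pi\int_0^\pi\frac{\sin\lambda}{\zeta(\lambda)}\,\frac{x'(\lambda)\,d\lambda}{\delta+x(\lambda)} .
\]
Now $x'\sin\lambda=4u\sin^2\lambda=4x\cos^2(\lambda/2)$. Hence $1/c(\delta)=\av{f_*/(\delta+x)}$, which is the first claim.

If $\psi_h\equiv0$ for a continuous $h$, expanding $\av{h/(\delta+x)}$ in powers of $1/\delta$ gives $\av{hx^j}=0$ for all $j\ge0$. Since $x$ is injective on $[0,\pi]$, Weierstrass' theorem gives $h=0$. The second claim follows by linearity.
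\end{proof}

The spectrum $g_*$ decreases from $4$ to $0$. It has unit variance and first autocorrelation $16/(3\pi)-1\approx0.70$, so it describes a moderately persistent cycle. Although $f_*$ is not admissible, it is a uniform limit of admissible spectra. Lemma~\ref{shape} will show that their profiles can be given essentially any shape.

\subsection{The multivariate case}
The \emph{joint estimator} maximizes the $d$-variate HP likelihood over positive semidefinite $\Sigma_\xi,\Sigma_\epsilon$ with positive definite sum. It is our benchmark. The proof of the next result is the usual argument for superadditive contrasts in blind source separation (see Pham (2001)).

\begin{Proposition}\label{joint}
Let $y_t=Ps_t$ be a decoupled system. Suppose that each $\psi_{f_i}$ has a unique minimizer $\delta_i$, that $\delta_i<\infty$, and let $(\sigma_{\xi,i},\sigma_{\epsilon,i})$ be the pseudo-true value. Then the joint estimates of $\Sigma_\xi$, $\Sigma_\epsilon$ and $Q$ converge to
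\[
P\diag(\sigma_{\xi,i})P^\top,\qquad P\diag(\sigma_{\epsilon,i})P^\top,\qquad P\diag(\delta_i)P^{-1}.
\]
\end{Proposition}

\begin{proof}
The estimator is equivariant under linear maps, so we may take $P=I$ and $\min\psi_{f_i}=1$. Every parameter pair is diagonalized by a congruence $\Sigma\mapsto W\Sigma W^\top$, where $W$ has unit rows $w_j^\top$. The likelihood is then $|\det W|^N$ times a product of scalar likelihoods, with signal-noise ratios $t_1,\dots,t_d$ say. After maximizing over their scales, we are left to minimize
\begin{equation}\label{contrast}
\sum_{j=1}^d\log\bigl(w_j^\top\hat C(t_j)w_j\bigr)-2\log|\det W| .
\end{equation}
By Lemma~\ref{asy}(a), with probability tending to one the minimizing $t_j$ lie in a fixed set $[\delta_*,\infty]$ with $\delta_*>0$. On this set $\hat C(t)$ converges uniformly to $\diag(\psi_{f_i}(t))\succeq I$.

By Hadamard's inequality the limit of \eqref{contrast} is nonnegative. It vanishes exactly when $W$ is orthogonal and each $w_j$ is an eigenvector of $\diag(\delta_i)$ with eigenvalue $t_j$. By compactness, the minimizers of \eqref{contrast} approach this set. At each of its points the fitted matrices are $\diag(\delta_i/c(\delta_i))$ and $\diag(1/c(\delta_i))$, as claimed.
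\end{proof}

Thus serial correlation changes the amount of smoothing that the joint estimator applies to each component, but it does not mix the components.

\section{Estimation through aggregation with correlated cycles}
META fits the aggregates in $\mathcal W=\{e_i\}\cup\{e_i+e_j:i<j\}$, where $e_i$ are the coordinate vectors. Before any regularization, its estimate of $\Sigma_\xi$ is
\begin{equation}\label{meta}
(\tilde\Sigma_\xi)_{ii}=\hat\sigma_\xi(e_i),\qquad
(\tilde\Sigma_\xi)_{ij}=\tfrac12\bigl(\hat\sigma_\xi(e_i+e_j)-\hat\sigma_\xi(e_i)-\hat\sigma_\xi(e_j)\bigr),
\end{equation}
and $\tilde\Sigma_\epsilon$ is defined in the same way. Our first theorem shows that no non-white cycle is harmless, however weak its serial correlation.

\begin{Theorem}\label{white}
Take any admissible series whose cycle is not white noise. For every $b>0$ outside a countable set, and every sufficiently small $a_2>0$, the following holds. If the series is paired with an independent Gaussian HP series with variances $(\sigma_\xi,\sigma_\epsilon)=(a_2,b)$, then $\det\tilde\Sigma_\xi<0$ with probability tending to one.
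\end{Theorem}

The second theorem describes all the comovement of trends that META can attribute to independent series in the limit.

\begin{Theorem}\label{anything}
Let $A$ be a symmetric $d\times d$ matrix. There are $d$ independent admissible series for which $\tilde\Sigma_\xi\to A$ if and only if
\[
A_{ii}>0\quad\text{and}\quad A_{ii}+A_{jj}+2A_{ij}>0\qquad\text{for all }i,j .
\]
In that case the series can be chosen so that their cycles are finite moving averages, $\tilde\Sigma_\epsilon$ has a positive definite limit, and the joint estimate of $\Sigma_\xi$ converges to $\diag(A_{11},\dots,A_{dd})$.
\end{Theorem}

In particular, every positive definite matrix occurs. So does the matrix of all ones, which would be read as a single common trend.

\begin{Remark}
The proof allows one to prescribe arbitrary positive limits for the $\hat\sigma_\xi(w)$ on any finite set of aggregates and with any mixing matrix $P$, as long as no two of the vectors $((P^\top w)_i^2)_i$ are proportional. Using both $e_i+e_j$ and $e_i-e_j$ breaks this condition at $P=I$. For any finite set of pairwise non-collinear aggregates, however, it holds for almost every $P$.
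\end{Remark}

\subsection{General aggregation schemes}
One may hope to do better by fitting more aggregates, or by choosing them in the light of earlier fits. An \emph{aggregation scheme with $M$ fits and precision $N^{-\kappa}$} works as follows.
\begin{enumerate}
\item It chooses unit vectors $w_1,\dots,w_M$ one at a time, each as a function of the previous answers.
\item The answer to $w$ is the fit \eqref{fit} plus an independent rounding error, uniform on $[-N^{-\kappa},N^{-\kappa}]^2$.
\item It returns a matrix $\hat Q$, again as a function of the answers.
\end{enumerate}
The functions are arbitrary measurable ones; they may be randomized and may depend on $N$. The scheme has no other access to the data. For $\kappa\ge1$ the rounding error is far below the sampling error.

\begin{Theorem}\label{lower}
Fix $R\ge1$, an integer $\kappa\ge1$ and distinct $\delta_0,\delta_1\in(0,\infty)$. There are admissible spectra $f_0,f_1$ with finite moving average cycles, and a constant $R_1$, such that the following holds for every $d\ge2$.

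Let $p$ be uniform on the unit sphere of $\mathbb R^d$. Given $p$, let $y_t=Ps_t$ be a decoupled system in which $P$ is orthogonal with first column $p$, the first component has spectrum $f_1$, and the others have spectrum $f_0$. Put
\[
Q_p=\delta_0I+(\delta_1-\delta_0)pp^\top,
\]
and call $\hat Q$ accurate if $\|\hat Q-Q_p\|\le|\delta_1-\delta_0|/4$ in the spectral norm.
\begin{enumerate}
\item[(a)] The joint estimate of $Q$ converges to $Q_p$.
\item[(b)] Every aggregation scheme with at most $R^d$ fits and precision $N^{-\kappa}$ satisfies
\[
\limsup_{N\to\infty}\mathbb P(\hat Q\text{ is accurate})\le(3/4)^{d-1}.
\]
\item[(c)] Some scheme with at most $R_1^d$ fits and the same precision is accurate with probability tending to one.
\end{enumerate}
In (b) and (c) the schemes may use knowledge of $f_0$ and $f_1$.
\end{Theorem}

The three theorems are proved in Section~\ref{proofs}.

The direction $p$ in Theorem~\ref{lower} is easy to find by other means. At a lag where the autocovariances of $f_0$ and $f_1$ differ, an eigenvector of the symmetrized sample autocovariance matrix estimates $\pm p$ consistently, as in Tong et al.\ (1991). Also, for fixed $\delta$ the criterion $w^\top\hat C(\delta)w$ is quadratic in $w$, so its values on $\mathcal W$ determine $\hat C(\delta)$ exactly. The information is lost only when each aggregate is optimized separately.

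\section{Detrending two independent series: an example}
For MA(1) cycles the limits can be computed by hand. Let $g=b+2\gamma\cos\lambda$ with $0\le\gamma\le b/3$, and write $\delta=4r^4/(1-r^2)$ with $0<r\le1$. By Proposition~1 of Poloni \& Sbrana (2015), $k_\delta=|1+\theta_1e^{i\lambda}+\theta_2e^{2i\lambda}|^{-2}$ with $\theta_1=-2(1-r)$ and $\theta_2=1/c(\delta)=(1-r)/(1+r)$. The AR(2) autocovariance formulas then give
\[
\psi_f=\frac{(1+r)^2}{2-r^2}\left(\frac a{4r^3}+b\,\frac{2+r}{1+r}-2\gamma r\right).
\]
The derivative in $r$ has the sign of $\delta\,(b-\gamma h(r))-a$, where
\[
h(r)=\frac{2(2+8r+7r^2-r^4)}{6+8r+3r^2}.
\]
On $(0,1)$ we have $h\le2$, $h'\le4$ and $d\log\delta/dr>4$, so $\delta\,(b-\gamma h)$ increases strictly from $0$ to $\infty$. The pseudo-true value is therefore unique, and substitution shows that it is given by
\begin{equation}\label{maone}
a=\delta\,(b-\gamma h(r)),\qquad \sigma_\xi=a+\gamma\,\frac{8r^4(2+4r+r^2)}{6+8r+3r^2}.
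\end{equation}

Let the first series have $(a,b,\gamma)=(45,258,86)$, so that its cycle has autocorrelation $1/3$. Then \eqref{maone} gives $r=1/2$ and $\sigma_\xi=62$. Let the second series be independent of the first, and follow the HP model with the conventional ratio $1/1600$ and trend variance
\[
a_2=\frac{552+86\cdot880/729}{1582}\approx0.4145 .
\]
This scale is chosen so that the sum of the two series has $r=1/3$. The pseudo-true trend variance of the sum is then $45+a_2+86\cdot248/6561$. Hence, after rounding,
\[
\tilde\Sigma_\xi\to\begin{pmatrix}62&-6.875\\-6.875&0.4145\end{pmatrix}.
\]
The implied correlation is $-1.36$. By Proposition~\ref{joint}, the joint estimate converges to the diagonal part of this matrix.

\section{Conclusions}
With white cycles, $d(d+1)/2$ univariate fits and the multivariate likelihood lead to the same filter in large samples. With serially correlated cycles, META can attribute any positive definite trend covariance to independent series. In the worst case, any scheme based on univariate fits of polynomial precision needs exponentially many of them to recover the filter of the multivariate likelihood.

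These results do not contradict the theorem of Poloni \& Sbrana (2015), and they make no claim about their data, on which META and the joint estimator were close. Theorem~\ref{white} covers every non-white admissible cycle, but needs a second series with a small signal-noise ratio. Theorems~\ref{anything} and~\ref{lower} use cycles close to multiples of $g_*$, where the likelihood is nearly flat, and we give no bound on the sample size at which the limits become visible. The lower bound does not cover fits reported with infinite precision.

\section{Proofs of the theorems}\label{proofs}
We need two lemmas. The first collects the sampling properties of $\hat C$. Superscripts $(j)$ denote derivatives with respect to $\delta$.

\begin{Lemma}\label{asy}
For a decoupled system let $C(\delta)=P\diag(\psi_{f_i}(\delta))P^\top$.
\begin{enumerate}
\item[(a)] For every $\delta_*>0$, $\hat C\to C$ and $c_N/c\to1$ uniformly on $[\delta_*,\infty]$. On compact subsets of $(0,\infty)$, $\hat C^{(j)}-C^{(j)}=O_p(N^{-1/2})$ and $c_N^{(j)}\to c^{(j)}$ uniformly, for every $j$. For every $L$ there is $\delta_*>0$ such that, with probability tending to one, $\hat C(\delta)\succeq LI$ for all $\delta\le\delta_*$.
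\item[(b)] Let $P=I$, and fix $m$ and $\delta_0\in(0,\infty)$. Put $V(h)=\bigl(\langle k_{\delta_0}^{(i)}k_{\delta_0}^{(j)}h\rangle\bigr)_{0\le i,j\le m}$. The joint law of the vectors
\[
\sqrt N\bigl(\hat C^{(j)}_{ab}(\delta_0)-C^{(j)}_{ab}(\delta_0)\bigr)_{0\le j\le m},\qquad 1\le a\le b\le d,
\]
converges in total variation to that of independent centered Gaussian vectors with covariances $(1+\mathbf 1_{a=b})V(f_af_b)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We may take $P=I$ throughout. Let $T_a$ be the Toeplitz covariance matrix of column $a$ of $Z$. The Fourier coefficients of $f_a$ decay geometrically. Hence $T_a$ differs from the circulant with eigenvalues $f_a(2\pi l/N)$ by a matrix of bounded nuclear norm, and the same holds for $T$ and $x$. All these matrices have bounded spectral norm.

Put $v=1/\delta$, so that $K_\delta=\det(I+vT)^{1/N}(I+vT)^{-1}$. By the resolvent identity, passing to circulants changes the trace of any fixed product of $T$, the $T_a$ and $(I+vT)^{-1}$ by $O(1)$, uniformly for $v\in[0,1/\delta_*]$. This also covers $\log\det(I+vT)=\int_0^v\tr[T(I+tT)^{-1}]\,dt$. For circulants the traces are Riemann sums of smooth functions. With derivatives taken in $v$, we thus have, uniformly,
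\begin{align*}
N^{-1}\tr[(\partial^iK)T_a]&=\av{(\partial^ik)f_a}+O(N^{-1}),\\
N^{-1}\tr[(\partial^iK)T_a(\partial^jK)T_b]&=\av{(\partial^ik)(\partial^jk)f_af_b}+O(N^{-1}),
\end{align*}
together with the claims on $c_N$. So every derivative of $\hat C$ has bias and variance $O(N^{-1})$. The bound $\sup|h|\le|h(0)|+\int|h'|$ gives uniform convergence at rate $N^{-1/2}$.

Since $T$ is a positive definite integer matrix, $c_N\ge1$. Hence $K_\delta\succeq(\delta_*I+T)^{-1}$ for $\delta\le\delta_*$. Moreover $N^{-1}Z^\top(\delta_*I+T)^{-1}Z\to\diag\av{f_a/(\delta_*+x)}$, and these diagonal entries tend to infinity as $\delta_*\to0$. This proves (a).

For (b), let $X_N$ be the stacked vector, centered at its mean. The centering is a shift of order $N^{-1/2}$, which does not affect the claim. Different entries $(a,b)$ are uncorrelated, so the trace formulas give the stated limiting covariance. It is positive definite, because $k^{(j)}_{\delta_0}$ is a rational function of $x$ with a pole of exact order $j+1$, so that these functions are linearly independent.

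For a real vector $t$, the variable $t^\top X_N$ has the law of $\sum_l\mu_l(G_l^2-1)$ with independent standard normal $G_l$. For large $N$ we have $\max_l\mu_l^2\le B|t|^2/N$ and $\sum_l\mu_l^2\ge B^{-1}|t|^2$, with $B$ constant. The first bound implies that the characteristic function converges to the Gaussian one. By concavity of the logarithm, its modulus satisfies
\[
\prod_l(1+4\mu_l^2)^{-1/4}\le\bigl(1+4B|t|^2/N\bigr)^{-N/(4B^2)} .
\]
The right side decreases in $N$ and is integrable for large $N$. By Fourier inversion and dominated convergence the densities converge pointwise, and Scheff\'e's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{white}]
Let $f=a+xg$ be the spectrum of the first series. For an admissible $h$, let $\mathcal A(h)$ be its finite set of pseudo-true trend variances. We claim that $\mathcal A(f+bx)$ and $\mathcal A(f)$ are disjoint for all but countably many $b$.

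Fix $\alpha\in\mathcal A(f)$, and suppose that $(\alpha,\beta)$ is a pseudo-true value of $f+bx$. If $\beta=0$, then $\alpha=\av f+6b$, which holds for at most one $b$. If $\beta>0$, put $\delta=\alpha/\beta$. The first-order conditions for \eqref{whittle} are equivalent to
\[
\av{\frac{f-\alpha-(\beta-b)x}{(\delta+x)^j}}=0,\qquad j=1,2 .
\]
They say that $H(\delta)=\beta-b$ and $H'(\delta)=0$, where
\[
H(\delta)=\av{\frac{f-\alpha}{\delta+x}}\Big/\av{\frac{x}{\delta+x}} .
\]
This function is analytic on $(0,\infty)$ and does not depend on $b$. If it were equal to a constant $t$, the last step in the proof of Proposition~\ref{flat} would give $f=\alpha+tx$. Then $\alpha=f(0)=a$ and $g\equiv t$, which is excluded. So $H$ has countably many critical points, and each determines $b=\alpha/\delta-H(\delta)$. The claim follows.

Fix $b$ outside the exceptional set. As $a_2\downarrow0$, the profile of $f+bx+a_2$ decreases to that of $f+bx$, uniformly on each $[\delta_*,\infty]$, and its minimizers stay away from zero. Hence $\mathcal A(f+bx+a_2)$ lies in any given neighborhood of $\mathcal A(f+bx)$ for small $a_2$. So there is $\gamma>0$ such that its distance from $\mathcal A(f)$ is at least $\gamma$ for all small $a_2$. By \eqref{meta},
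\[
(\tilde\Sigma_\xi)_{11}\le\max\mathcal A(f)+o_p(1),\qquad(\tilde\Sigma_\xi)_{22}\to a_2,\qquad|(\tilde\Sigma_\xi)_{12}|\ge\frac{\gamma-a_2}2-o_p(1).
\]
It remains to take $a_2<\gamma$ so small that $4a_2\max\mathcal A(f)<(\gamma-a_2)^2$.
\end{proof}

The second lemma produces admissible spectra near $f_*$ whose profiles have a prescribed shape.

\begin{Lemma}\label{shape}
Let $\phi$ be smooth with compact support in $(0,\infty)$. Let $t_1,\dots,t_n$ be distinct interior points of a compact interval $J\subset(0,\infty)$, and let $t_l(\tau)\to t_l$ as $\tau\to0$. Fix $m\ge2$ and $\eta>0$. For every sufficiently small $\tau>0$ there is an admissible $f=a+xg$, with $g$ a cosine polynomial and $a+\|g-g_*\|_\infty\le\eta$, such that $\psi_f=1+\tau\tilde\phi$, where
\begin{enumerate}
\item[(i)] $\tilde\phi\ge\phi-\eta$ on $(0,\infty]$;
\item[(ii)] $\|\tilde\phi-\phi\|_{C^2(J)}\le\eta$;
\item[(iii)] $\tilde\phi^{(j)}(t_l(\tau))=\phi^{(j)}(t_l)$ for $0\le j\le m$ and $1\le l\le n$.
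\end{enumerate}
\end{Lemma}

\begin{proof}
Write $\mathcal Kh=\psi_{xh}$ and $\|F\|_\circ=\sup_{(0,\infty]}|F|+\|F\|_{C^m(J)}$. We have $xk_\delta\le16$, and $k_\delta$ is smooth for $\delta\in J$, so $\mathcal K$ is bounded from $C[0,\pi]$ to this norm. Let $C_c$ denote the continuous functions with compact support in $(0,\pi)$.

\emph{Approximation.} With $v=1/(1+\delta)\in[0,1]$ we can write
\[
k_\delta=\frac{\ell(v)}{1+v(x-1)},\qquad \ell(v)=\frac{c(\delta)}{1+\delta}.
\]
The function $\ell$ is bounded, and it is smooth and positive on $(0,1)$. Consider the closure in $C^m[0,1]$ of the linear space $\{\mathcal Kh/\ell:h\in C_c\}$. Letting $h$ concentrate at a point shows that it contains $v\mapsto1/(1+v(s-1))$ for every $s\in(0,16)$. Differentiating in $s$ at $s=1$ shows that it contains all monomials $v^j$. So it is all of $C^m[0,1]$, and in particular contains $\phi/\ell$. Thus $\phi$, like every smooth function with compact support in $(0,\infty)$, is a $\|\cdot\|_\circ$-limit of functions $\mathcal Kh$ with $h\in C_c$.

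\emph{Interpolation.} Let $\mathcal J_\tau F$ be the vector of all $F^{(j)}(t_l(\tau))$, and define $\mathcal J_0$ with the points $t_l$. By the previous step $\mathcal J_0\mathcal K(C_c)$ is a dense subspace of $\mathbb R^{(m+1)n}$, hence the whole space. Choose a finite-dimensional $E\subset C_c$ on which $\mathcal J_0\mathcal K$ is bijective. For small $\tau$, the restriction of $\mathcal J_\tau\mathcal K$ to $E$ has an inverse $\mathcal R_\tau$ of uniformly bounded norm.

Choose $h\in C_c$ with $\|\mathcal Kh-\phi\|_\circ$ small enough, and put
\[
h_\tau=h+\mathcal R_\tau(\mathcal J_0\phi-\mathcal J_\tau\mathcal Kh).
\]
For small $\tau$ we then have $\|\mathcal Kh_\tau-\phi\|_\circ\le\eta/2$ and $\mathcal J_\tau\mathcal Kh_\tau=\mathcal J_0\phi$. The $h_\tau$ are uniformly bounded and supported in a fixed compact subset of $(0,\pi)$. Hence, for small $\tau$, the function $g_\tau=g_*+\tau h_\tau$ is positive on $[0,\pi)$ and within $\eta/2$ of $g_*$. By Proposition~\ref{flat}, the profile of $xg_\tau$ is $1+\tau\mathcal Kh_\tau$. It satisfies (i)--(iii) with $\eta/2$ in place of $\eta$.

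\emph{Admissibility.} Keep $\tau$ fixed. For $a>0$ set
\[
g=g_\tau+a-a\,\mathcal R_\tau\mathcal J_\tau\psi_{1+x},\qquad f=a+xg .
\]
This preserves (iii). For small $a$ we have $g>0$ on $[0,\pi]$, because the last term is supported in a compact set on which $g_\tau>0$. As $a\to0$, $g$ tends to $g_\tau$ uniformly. The trend adds $a\av{k_\delta}$ to the profile; this term is nonnegative and tends to zero in $C^2(J)$. So the remaining requirements hold, with $3\eta/4$ in place of $\eta$, for small $a$.

Finally, a dense linear subspace of a Banach space meets every closed affine subspace of finite codimension in a dense subset. We may therefore replace $g$ by an arbitrarily close cosine polynomial without changing $\mathcal J_\tau\mathcal Kg$.
\end{proof}

We apply the lemma to several functions $\phi_i$ at once, with the same points and the same $\tau$, and use the following consequence.

\begin{Remark}\label{stable}
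Let $\Phi$ be a nonnegative combination of the $\phi_i$, and let $\tilde\Phi$ be the same combination of the $\tilde\phi_i$. Suppose that $\Phi$ has a unique minimizer $t_l$, with $\Phi''(t_l)>0$. Then, for small $\eta$ and $\tau$, the unique minimizer of $\tilde\Phi$ is $t_l(\tau)$, and $\min\tilde\Phi=\min\Phi$. Indeed, (ii) makes $\tilde\Phi$ strictly convex on a fixed neighborhood of $t_l$. By (iii), $t_l(\tau)$ is a critical point with value $\min\Phi$. By (i), $\tilde\Phi$ exceeds this value outside the neighborhood.
\end{Remark}

A \emph{bump at $t$} is a smooth, compactly supported function $\chi:(0,\infty)\to[0,1]$ that equals $1$ at $t$ and nowhere else, with $\chi''(t)<0$.

\begin{proof}[Proof of Theorem~\ref{anything}]
The conditions say that $w^\top Aw>0$ for all $w\in\mathcal W$. They are necessary, because $w^\top\tilde\Sigma_\xi w=\hat\sigma_\xi(w)$ approaches a finite set of positive numbers.

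For sufficiency, take $b\in(0,\infty)^d$ and put $U_w=(w_i^2b_i)_i$ and $S_w=\sum_iw_i^2b_i$. No two of the vectors $U_w$ are proportional, and no two of the linear forms $b\mapsto S_w$ are proportional. We can thus choose $b$ so that the numbers $w^\top Aw/S_w$ are distinct. After multiplying $b$ by a large constant, they are all less than $1$.

The function $q(\delta)=\delta/c(\delta)=\exp(-\av{\log(1+x/\delta)})$ is an increasing homeomorphism from $(0,\infty)$ to $(0,1)$. For small $\tau\ge0$ define $t_w(\tau)$ by
\begin{equation}\label{nodes}
(S_w-\tau|U_w|)\,q(t_w(\tau))=w^\top Aw .
\end{equation}
The points $t_w=t_w(0)$ are distinct. Take bumps $\chi_w$ at $t_w$ with disjoint supports, and let
\[
(\phi_1,\dots,\phi_d)^\top=\phi=-\sum_{w\in\mathcal W}\chi_w\,\frac{U_w}{|U_w|}.
\]
By the strict Cauchy-Schwarz inequality, $U_w^\top\phi$ is minimized only at $t_w$. Its value there is $-|U_w|$ and its second derivative is positive.

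Apply Lemma~\ref{shape} to each $\phi_i$, with the points $t_w(\tau)$, to obtain $f_i$. Give series $i$ the spectrum $b_if_i$. The aggregate $w$ then has profile $S_w+\tau U_w^\top\tilde\phi$. By Remark~\ref{stable}, its unique minimizer is $t_w(\tau)$ and its minimum is $S_w-\tau|U_w|$. By \eqref{nodes}, $\hat\sigma_\xi(w)\to w^\top Aw$, and so $\tilde\Sigma_\xi\to A$.

Since $e_i\in\mathcal W$, Proposition~\ref{joint} applies and gives the limit of the joint estimate. Finally, $\hat\sigma_\epsilon(w)\to(S_w-\tau|U_w|)/c(t_w(\tau))$. If the constant multiplying $b$ is large, all $t_w$ are near $0$. For small $\tau$ the ratio of this limit to $S_w=w^\top\diag(b)w$ is then as close to $1$ as we wish, and the limit of $\tilde\Sigma_\epsilon$ is positive definite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{Construction.} Put $m=2\kappa+1$, $\rho=1/(32R^2)$ and $\beta=2/\rho^2$. Take bumps $\chi_0,\chi_1$ at $\delta_0,\delta_1$ with disjoint supports, and let
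\[
\phi_0=-\chi_0+\beta\chi_1,\qquad\phi_1=-\chi_0-2\chi_1 .
\]
For $0\le s\le1-\rho^2$, the function $(1-s)\phi_0+s\phi_1$ equals $-\chi_0$ plus a nonnegative multiple of $\chi_1$. Remark~\ref{stable} therefore applies to it uniformly in $s$.

Apply Lemma~\ref{shape} to $\phi_0$ and $\phi_1$ with the fixed points $\delta_0,\delta_1$. We obtain $f_0,f_1$, whose profiles we denote by $\psi_0,\psi_1$. For small $\eta$ and $\tau$ they have the following properties.
\begin{enumerate}
\item[(A)] $\psi_0^{(j)}(\delta_0)=\psi_1^{(j)}(\delta_0)$ for $0\le j\le m$. The first derivative is zero and the second is positive.
\item[(B)] For $0\le s\le1-\rho^2$, the function $(1-s)\psi_0+s\psi_1$ is minimized only at $\delta_0$, with value $1-\tau$. The function $\psi_1$ is minimized only at $\delta_1$, with value $1-2\tau$. Also $\psi_0(\delta_1)=1+\beta\tau$.
\item[(C)] The densities of $\mathcal N(0,V(f_0f_1))$ and $\mathcal N(0,V(f_1^2))$ with respect to $\mathcal N(0,V(f_0^2))$ have second moment at most $1.02$ under the latter law.
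\end{enumerate}
Property (C) holds because all three matrices tend to the positive definite matrix $V(f_*^2)$ as $\eta\to0$. None of these choices involves $d$. Part (a) follows from (B) and Proposition~\ref{joint}.

\emph{Fits away from $p$.} The unit aggregate $w$ has profile $(1-s)\psi_0+s\psi_1$, with $s=(w^\top p)^2$. Call $w$ \emph{revealing} if $s>1-\rho^2$. Define
\[
G_N=\sqrt N\bigl(\hat C^{(j)}(\delta_0)-\psi_0^{(j)}(\delta_0)I\bigr)_{0\le j\le m}.
\]
The \emph{surrogate fit} of $w$ is defined as in \eqref{fit}, except that we replace $w^\top\hat C(\delta)w$ by its Taylor polynomial of degree $m$ at $\delta_0$, and minimize over $|\delta-\delta_0|\le N^{-1/4}$. It is a function of $w$ and $G_N$ only.

The following estimates are uniform over the compact set of non-revealing $w$. By rotation invariance they are also uniform in $p$. By (B) and Lemma~\ref{asy}(a), $\hat\delta(w)\to\delta_0$. By (A), the criterion and its Taylor polynomial have first derivative $O_p(N^{-1/2})$ at $\delta_0$. With probability tending to one, their second derivatives are bounded below by a positive constant near $\delta_0$. So both minimizers are $\delta_0+O_p(N^{-1/2})$.

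At that distance from $\delta_0$, the two functions and their first derivatives differ by $O_p(N^{-m/2})$, since $\hat C^{(m+1)}=O_p(1)$ near $\delta_0$. By strong convexity, the minimizers and the minima differ by $O_p(N^{-m/2})$ as well. Thus the fit and the surrogate fit differ by $O_p(N^{-m/2})=o_p(N^{-\kappa})$.

After the rounding error is added, the two answers have conditional laws, given $p$ and the data, at total variation distance $o_p(1)$. The number of fits is bounded as $N\to\infty$. We can therefore couple a run of the scheme on true fits with a run on surrogate fits so that, with probability $1-o(1)$, they agree until a revealing vector is chosen. Let $\mathcal E$ be the event that the surrogate run chooses a revealing vector or returns an accurate matrix. Then
\begin{equation}\label{couple}
\mathbb P(\hat Q\text{ is accurate})\le\mathbb P(\mathcal E)+o(1).
\end{equation}

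\emph{Information in $G_N$.} By (A) and Lemma~\ref{asy}(b), the law of $G_N$ given $p$ converges in total variation to a Gaussian law $\nu_p$. By rotation invariance the convergence is uniform in $p$. Let $\nu$ be the corresponding limit when all $d$ components have spectrum $f_0$. It is invariant under orthogonal conjugation.

In a basis starting with $p$, both $\nu_p$ and $\nu$ are products over the entries $(a,b)$ with $a\le b$. Only the $d$ factors with $a=1$ differ. So (C) gives
\[
\int(d\nu_p/d\nu)^2\,d\nu\le1.02^d .
\]
Let $\mathbb P_0$ refer to the surrogate run in which $G_N$ is drawn from $\nu$, independently of $p$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
\mathbb P(\mathcal E)\le\bigl(1.02^d\,\mathbb P_0(\mathcal E)\bigr)^{1/2}+o(1).
\end{equation}

\emph{Proof of (b).} For a fixed unit vector $w$, the variable $1-(w^\top p)^2$ has density proportional to $t^{(d-3)/2}(1-t)^{-1/2}$ on $(0,1)$. Rescaling the integral gives
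\[
\mathbb P\bigl(1-(w^\top p)^2\le r^2\bigr)\le r^{d-1},\qquad0<r\le1 .
\]
Under $\mathbb P_0$ the whole run is independent of $p$. Hence each chosen vector is revealing with probability at most $\rho^{d-1}$. If one matrix is accurate for both $p$ and $\bar p$, then
\[
\sqrt{1-(\bar p^\top p)^2}=\|pp^\top-\bar p\bar p^\top\|\le1/2 .
\]
So the output is accurate with probability at most $2^{-(d-1)}$. Since $d\le2(d-1)$,
\[
\mathbb P_0(\mathcal E)\le R^d\rho^{d-1}+2^{-(d-1)}\le32^{-(d-1)}+2^{-(d-1)}\le(17/32)^{d-1}.
\]
As $1.02^2\cdot17/32<9/16$, part (b) follows from \eqref{couple} and \eqref{cs}.

\emph{Proof of (c).} Let $\omega(w)$ be the minimum of the profile of the unit aggregate $w$, and again put $s=(w^\top p)^2$. By (B),
\begin{equation}\label{sandwich}
(1-s)\tau\le\omega(w)-(1-2\tau)\le(1-s)(\beta+2)\tau .
\end{equation}
The lower bound comes from minimizing $\psi_0$ and $\psi_1$ separately, and the upper bound from evaluating at $\delta_1$.

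Let $r^2=1/(32(\beta+2))$. The sphere has an $r$-net with at most $R_1^d$ points, where $R_1=3/r$. Fit all of them. The answers determine each $\hat\omega(w)=\det(\hat\sigma_\xi I+\hat\sigma_\epsilon T)^{1/N}$, and hence each $\omega(w)$, up to $o_p(1)$. Select the point $\hat w$ with the smallest value.

For some point of the net, the right side of \eqref{sandwich} is at most $\tau/32$. By the left side, $1-(\hat w^\top p)^2\le1/16$ with probability tending to one. On this event $\hat Q=\delta_0I+(\delta_1-\delta_0)\hat w\hat w^\top$ is accurate.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A\"{\i}t-Sahalia, Y., Fan, J. \& Xiu, D. (2010). High-frequency covariance estimates with noisy and asynchronous financial data. \emph{J. Amer. Statist. Assoc.} 105, 1504--1517.

Bibinger, M., Hautsch, N., Malec, P. \& Rei\ss, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. \emph{Ann. Statist.} 42, 1312--1346.

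Cogley, T. \& Nason, J. M. (1995). Effects of the Hodrick-Prescott filter on trend and difference stationary time series. \emph{J. Econom. Dynam. Control} 19, 253--278.

Diakonikolas, I., Kane, D. M. \& Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS 2017}.

Gnanadesikan, R. \& Kettenring, J. R. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. \emph{Biometrics} 28, 81--124.

Hamilton, J. D. (2018). Why you should never use the Hodrick-Prescott filter. \emph{Rev. Econ. Stat.} 100, 831--843.

Harvey, A. C. \& Jaeger, A. (1993). Detrending, stylized facts and the business cycle. \emph{J. Appl. Econometrics} 8, 231--247.

Hodrick, R. J. \& Prescott, E. C. (1997). Postwar U.S. business cycles: an empirical investigation. \emph{J. Money Credit Bank.} 29, 1--16.

Kabaila, P. (1983). Parameter values of ARMA models minimising the one-step-ahead prediction error when the true system is not in the model set. \emph{J. Appl. Probab.} 20, 405--408.

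Kerov, S. (1998). Interlacing measures. \emph{Amer. Math. Soc. Transl. Ser. 2} 181, 35--83.

Krivobokova, T. \& Kauermann, G. (2007). A note on penalized spline smoothing with correlated errors. \emph{J. Amer. Statist. Assoc.} 102, 1328--1337.

Maronna, R. A. \& Zamar, R. H. (2002). Robust estimates of location and dispersion for high-dimensional datasets. \emph{Technometrics} 44, 307--317.

Pham, D.-T. (2001). Contrast functions for blind separation and deconvolution of sources. \emph{Proc. ICA 2001}.

Poloni, F. \& Sbrana, G. (2014). A note on forecasting demand using the multivariate exponential smoothing framework. arXiv:1411.4134.

Poloni, F. \& Sbrana, G. (2015). Multivariate trend-cycle extraction with the Hodrick-Prescott filter. arXiv:1508.05588.

Poloni, F. \& Sbrana, G. (2019). Closed-form results for vector moving average models with a univariate estimation approach. \emph{Econometrics and Statistics} 10.

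P\"otscher, B. M. (1991). Noninvertibility and pseudo-maximum likelihood estimation of misspecified ARMA models. \emph{Econometric Theory} 7, 435--449.

Tong, L., Liu, R., Soon, V. C. \& Huang, Y.-F. (1991). Indeterminacy and identifiability of blind identification. \emph{IEEE Trans. Circuits Syst.} 38, 499--509.

\endgroup
\end{document}
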